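# How Much Can Extra Cores Increase the Worst-Case Response Time of Non-Preemptive Typed DAG Tasks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a heterogeneous multi-core, each vertex of a typed DAG task is tied to one type of core. A response time bound that grows when cores are added is usually considered defective, because the exact worst-case response time (WCRT) is expected not to grow. We show that it can grow under non-preemptive work-conserving scheduling, even when the worst case ranges over all scheduling decisions and all execution times from zero to the WCET. In this model, adding cores to $j$ of the $K$ types multiplies the WCRT by at most $1+\min\{j,K/2\}$. The factor is best possible when $K\ge\max\{3,2j\}$, and for every $j$ when $K\ge4$ is even. The WCRT never grows with one type, but it can with two. For $K\ge3$, it follows that every safe bound that is non-increasing in the core counts overestimates some WCRTs by a factor approaching $1+\lfloor K/2\rfloor$. If execution times must be strictly positive, a single added core can multiply the WCRT by a factor approaching $K$, against an upper bound of $K+1$.

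## 1 Introduction

Parallel real-time software increasingly runs on chips that combine CPUs with accelerators. Such software is commonly modeled as a *typed DAG task*, in which every vertex names the type of core it needs. A designer sizing the platform would like a timing guarantee to remain valid when cores are added.

Han et al. [1] noticed that Jaffe's response time bound [2] can increase with the number of cores. They gave two bounds that cannot, and which are therefore *self-sustainable* in the sense of [3]. In motivating these bounds, they remark without proof that the actual WCRT does not increase with more cores [1, Section 3]. We ask whether this is so.

Graham's anomalies [4], [5] do not settle the question. They compare two individual schedules, whereas we compare two worst cases. The smaller platform may imitate a slow schedule of the larger one by choosing other priorities and other execution times. With preemption, or with only one type, this imitation always succeeds.

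Without preemption it can fail. Let there be $K$ types, and let at most $j$ of them receive extra cores. When execution times range from zero to the WCET, we prove the following.

- **Upper bound.** The WCRT grows by a factor of at most $1+\min\{j,K/2\}$ (Theorem 3.1).
- **Lower bound.** For $K\ge3$, the factor can approach $1+\min\{j,\lfloor K/2\rfloor\}$, with at most one new core per type (Theorem 4.1 and Corollary 4.1). The bounds coincide unless $K$ is odd and $j>K/2$, where they differ by $1/2$.
- **The price of self-sustainability.** For even $K\ge4$, the best worst-case ratio between a safe self-sustainable bound and the exact WCRT is exactly $1+K/2$, whatever the computation time (Corollary 4.2).

When execution times must be strictly positive, the effect is stronger: one added core can give a factor approaching $K$ (Theorem 5.1).

To our knowledge, the best earlier upper bound on the factor is $K+1$, which follows from [2], and no example with a factor above $1$ was known. The bounds of [1] do not depend on the remark and remain valid.

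## 2 Preliminary

### 2.1 Task Model

We follow the notation of [1]. A task $G=(V,E,\gamma,c)$ is a DAG in which vertex $v$ has a type $\gamma(v)\in S$ and a worst-case execution time (WCET) $c(v)\ge0$. Let $K=|S|$. We write $vol_s(G)$ for the total WCET of type $s$, and $len(G)$ for the largest total WCET of a path. Several sources and sinks are allowed.

A *platform* $M=(M_s)_{s\in S}$ has $M_s\ge1$ cores of type $s$. We write $M\le M'$ if $M_s\le M'_s$ for all $s$.

### 2.2 Runtime Behavior

A non-preemptive schedule gives each vertex $v$ a core of its type, a start time $st(v)$ and a finish time $f(v)$, such that:

- $0\le st(v)\le f(v)\le st(v)+c(v)$;
- $f(u)\le st(v)$ for every edge $(u,v)$;
- $f(u)\le st(v)$ or $f(v)\le st(u)$ whenever distinct vertices $u,v$ share a core.

Thus a vertex may execute for zero time, but it still needs a core and cannot interrupt another vertex. Section 5 treats the model without zero execution times.

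At time $t$, a vertex is *running* if $st(v)\le t<f(v)$ and *finished* if $f(v)\le t$. It is *eligible* if all its predecessors are finished, and it *waits* if it is eligible and $st(v)>t$. A type is *saturated* if each of its cores has a running vertex.

**Definition 2.1.** An *execution sequence* is a non-preemptive schedule that is work-conserving: a vertex waits only while its type is saturated. Its *response time* is $\max_v f(v)$. The WCRT $R(G,M)$ is the supremum of the response times of all execution sequences on $M$.

**Definition 2.2.** For $1\le j\le K$, the *anomaly ratio* $\rho(K,j)$ is the supremum of $R(G,M')/R(G,M)$. It ranges over tasks with $K$ types and positive total WCET, and over platforms $M\le M'$ that differ in at most $j$ types.

### 2.3 Existing Bound

The bound of Jaffe [2], which holds for every work-conserving schedule [1], gives the right-hand inequality in

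$$\max\Big\{len(G),\ \max_{s\in S}\frac{vol_s(G)}{M_s}\Big\}\ \le\ R(G,M)\ \le\ len(G)+\sum_{s\in S}\frac{vol_s(G)}{M_s}. \tag{1}$$

The left-hand inequality follows by letting every vertex execute for its WCET. Together they give $\rho(K,j)\le K+1$.

## 3 The Upper Bound

We begin with a small task on which the anomaly occurs.

**Example 3.1.** Type 1 has vertices $a$ and $b$, with WCETs $4$ and $0$. Type 2 has $x_1,x_2$ with WCET $2$, and $u_1,u_2,y_0,y_1,y_2$ with WCET $1$. The edges are $u_1\to b\to u_2$, $a\to y_0$, and all edges from $\{x_1,x_2,u_1\}$ to $\{y_1,y_2\}$.

On platform $(2,2)$, run $a$ in $[0,4)$, $x_1$ in $[0,2)$, $u_1$ in $[0,1)$, $b$ at time $1$, $u_2$ in $[1,2)$ and $x_2$ in $[2,4)$. Then $y_0,y_1,y_2$ all become eligible at time $4$, and the response time is $6$.

On platform $(1,2)$, the WCRT is $len(G)=5$. To see this, suppose that some execution sequence is longer. Rounding all its times up to integers gives another execution sequence, so assume that all times are integers.

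Vertex $a$ starts at $0$. Each of $x_1,x_2,u_1$ can be delayed by at most five units of work, so it starts by time $2$. Hence by time $4$ all vertices outside $Y=\{u_2,y_0,y_1,y_2\}$ have finished. Some vertex of $Y$ waits at time $4$ while two others run, so at most one vertex of $Y$ starts before time $4$.

If $x_1$ and $x_2$ had both finished by time $3$, then $y_1$ or $y_2$ would wait at time $3$ beside an idle core. So one of them, say $x_2$, starts at time $2$. The interval $[0,2)$ must then be filled by $x_1$, $u_1$ and one of $u_2,y_0$, all at their WCETs. Since $f(u_1)>0$, vertex $b$ executes after $a$, so in either case $f(a)\le1$. Then both $u_2$ and $y_0$ are eligible by time $2$, and both start by then, a contradiction.

To bound the anomaly in general, fix $M\le M'$ and let $U=\{s:M'_s>M_s\}$. Fix an execution sequence $\varepsilon'$ on $M'$ with response time $T$.

**Definition 3.1.** Type $s$ is *loaded* at time $t$ if at least $M_s$ vertices of type $s$ are running in $\varepsilon'$. Time $t$ is *contended* if some type is saturated in $\varepsilon'$ and a different type, belonging to $U$, is loaded. Let $\beta$ be the total length of contended time.

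The smaller platform can reproduce all the time that is not contended.

**Lemma 3.1.** $R(G,M)\ge T-\beta$.

*Proof.* Cut $[0,T)$ at all start and finish times of $\varepsilon'$. Let $J_1,\dots,J_h$ be the pieces that are not contended, in time order. Let $X_k$ and $F_k$ be the sets of running and finished vertices during $J_k$.

We build a schedule $\varepsilon$ on $M$ from consecutive intervals of lengths $|J_1|,\dots,|J_h|$. In its $k$-th interval, the running and finished sets will satisfy $\tilde X_k\subseteq X_k$ and $\tilde F_k\subseteq F_k$. All four sets are empty for $k=0$. At the beginning of the $k$-th interval we take three steps.

1. The vertices of $C_k=\tilde X_{k-1}\cap X_k$ keep their cores. The other vertices of $\tilde X_{k-1}$, which lie in $F_k$, finish. Call a type *locked at $k$* if $C_k$ occupies all its cores in $M$.
2. While some eligible unstarted vertex of $F_k$ has an unlocked type, execute it for zero time.
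3. While some eligible unstarted vertex of $X_k$ has a free core of its type, start it.

After the last interval, finish the running vertices and execute all others for zero time. A vertex runs no longer in $\varepsilon$ than in $\varepsilon'$, so $\varepsilon$ is a non-preemptive schedule. It remains to prove work conservation, which also ensures that its response time is $\sum_k|J_k|=T-\beta$. Note that a type locked at $k$ is loaded during $J_k$.

We first prove by induction on $k$ that

$$\tilde F_k\ne F_k\quad\Longrightarrow\quad\text{some type in }U\text{ is locked at }k. \tag{2}$$

Choose $v\in F_k\setminus\tilde F_k$ with no ancestor in this set. It is eligible and unstarted in $\varepsilon$, so by step 2 its type $s$ is locked at $k$.

Suppose $s\notin U$. Then in $\varepsilon'$ the vertices of $C_k$ hold all cores of type $s$ from $J_{k-1}$ through $J_k$. Therefore $v\in F_{k-1}$, and so $\tilde F_{k-1}\ne F_{k-1}$. By induction, a type in $U$ is loaded during $J_{k-1}$. Since $s$ is saturated during $J_{k-1}$, this piece is contended, a contradiction. This proves (2).

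Now suppose that $v$ waits in the $k$-th interval of $\varepsilon$ while a core of its type $s$ is free. Then $s$ is unlocked, and steps 2 and 3 give $v\notin F_k\cup X_k$. The predecessors of $v$ lie in $F_k$, so $v$ also waits in $\varepsilon'$. Thus $s$ is saturated during $J_k$. There are two cases.

- If $\tilde F_k\ne F_k$, then (2) gives a locked type in $U$, necessarily different from $s$. So $J_k$ is contended.
- If $\tilde F_k=F_k$, then all $M'_s$ vertices of type $s$ in $X_k$ are eligible in $\varepsilon$. So step 3 leaves no core of type $s$ free.

Both cases are contradictions. ∎

**Theorem 3.1.** *For every task $G$ and all platforms $M\le M'$,*

$$R(G,M')\le R(G,M)+\min\Big\{\sum_{s\in U}\frac{vol_s(G)}{M_s},\ \ \frac12\sum_{s\in S}\frac{vol_s(G)}{M_s}\Big\}. \tag{3}$$

*Hence $\rho(K,j)\le1+\min\{j,K/2\}$.*

*Proof.* Type $s$ is loaded for at most $vol_s(G)/M_s$ time. At a contended time at least two types are loaded, including one from $U$. So both expressions in the minimum bound $\beta$, and Lemma 3.1 gives (3). By (1), each term $vol_s(G)/M_s$ is at most $R(G,M)$. ∎

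With a single type, no time is contended. Lemma 3.1 and Example 3.1 therefore give:

**Corollary 3.1.** *For $K=1$, the WCRT of every task is non-increasing in the number of cores. This fails for every $K\ge2$.*

There is also no anomaly for the worst case over all preemptive work-conserving schedules, where a vertex may be resumed for zero time. At each instant, run as many of the vertices running on $M'$ as fit on $M$, and let every vertex finish when it does on $M'$. If a core of $M$ is idle, that type runs the same vertices on both platforms, and none of its vertices waits. The remark in [1] is correct under this reading.

## 4 The Lower Bound

We now construct tasks for which Theorem 3.1 is tight. The task has $n$ rounds, each consisting of $j$ *slots* and a *pause*. On the larger platform these can take one time unit each, one after another.

On the smaller platform, prolonging a slot forces a certain vertex to finish early. That vertex releases some of the work of the other slots too soon. Without this work they cannot saturate their types, and the whole round collapses to about one time unit.

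### 4.1 Construction

Fix $j\ge1$, positive integers $\mu_1,\dots,\mu_j$, and an integer $L\ge2$. Put $n=L^2$ and $N=jn$.

The types are $A_1,\dots,A_j$ and $B_1,\dots,B_j$. If $j\ge2$, let $A_{j+1}=A_1$. If $j=1$, let $A_2$ be a third type. There are thus $\max\{3,2j\}$ types, and $A_{r+1}\ne A_r$ for $1\le r\le j$.

The slots are numbered $1,\dots,N$. Slot $i=(q-1)j+r$, where $1\le r\le j$, has *round* $q$ and *position* $r$. For this slot write $A(i)=A_r$, $B(i)=B_r$ and $\mu(i)=\mu_r$.

Let $\Lambda=1+\sum_{i=1}^N\mu(i)$. Choose integers $m_N,\dots,m_1,m_0$, in this order, such that

$$\frac{m_i}{2}>\Lambda+(\Lambda+1)\sum_{i'>i}m_{i'}\qquad(0\le i\le N). \tag{4}$$

Platform $M$ has $m_0$ cores of each $A$-type and $\mu_r$ cores of type $B_r$. Platform $M'$ has one more core of each $B_r$. The task $G$ has three parts.

**Lanes.** There are $\Lambda$ disjoint paths, called lanes. One is the *main lane*, and each slot $i$ *owns* $\mu(i)$ of the others. For each round in turn, a lane has one vertex per slot, in order, followed by one *pause* vertex.

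- The vertex for slot $i$ is a *timer*, of type $B(i)$ and WCET $1$, if $i$ owns the lane. Otherwise it is a *gate*, of type $A(i)$ and WCET $0$.
- Pauses have WCET $1$. Their type is $A_{r+1}$ in a lane whose owner has position $r$, and $A_1$ in the main lane.

A lane *releases a vertex $v$ at slot $i$* if there is an edge to $v$ from the lane's vertex immediately before its slot-$i$ vertex. For $i=1$ no edge is added.

**Groups.** Each slot $i$ has $\Lambda+1$ groups: $\Lambda$ blocks and one stream.

- Each lane releases at slot $i$ its own *block* of $m_i$ vertices, of type $A(i)$ and WCET $1$.
- The *stream* has $N$ layers, each with $m_i$ vertices of type $A(i)$ and WCET $1/N$. The main lane releases the first layer at slot $i$. Between consecutive layers is a *link*, of type $B(i)$ and WCET $0$, which succeeds the whole earlier layer and precedes the whole later one.

For $i>j$, we also make each timer of slot $i$ a successor of all timers and all stream vertices of slot $i-j$.

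**Fillers.** Slot $i$ has $m_0-(\Lambda+1)m_i$ fillers, of type $A(i)$ and WCET $1$. Each is released by every lane at slot $i$. Each also succeeds all group vertices of all earlier slots and, if $i>j$, all fillers of slot $i-j$.

Every edge lies within a stream or goes forward in the order of slots and pauses, so $G$ is acyclic.

### 4.2 The Larger Platform

**Lemma 4.1.** $R(G,M')\ge(j+1)n$.

*Proof.* For each round in turn, use one unit interval per slot and then one for the pauses.

In the interval of slot $i$, run its timers, blocks and fillers throughout. Run the layers of its stream consecutively, and execute the links at the layer boundaries on the added core of $B(i)$. Exactly $m_0$ vertices of type $A(i)$ run at all times. The gates of slot $i$ may therefore wait, and we execute them at the end of the interval. Nothing else waits, since every vertex of a later slot or pause descends from a gate or timer of slot $i$.

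In the last interval of the round, run all $\Lambda$ pauses. Every later vertex descends from one of them, so nothing waits. ∎

### 4.3 The Smaller Platform

Fix any execution sequence on $M$. The only vertices of type $B_r$ that can be running are timers. Each slot of position $r$ has $\mu_r$ timers, and those of different slots are ordered by precedence. Hence *a timer never waits*.

**Definition 4.1.** Slot $i$ is *active* at time $t$ if $A(i)$ is saturated and a filler of slot $i$ is running.

**Lemma 4.2.** *Whenever an $A$-type is saturated, a slot of that type is active. If slot $i$ is active, then:*

1. *all groups of earlier slots have finished, and every lane has finished all vertices before its slot-$i$ vertex;*
2. *each group of slot $i$ has more than $m_i/2$ running vertices;*
3. *no other slot is active.*

*Proof.* At most $\Lambda$ pauses run at once, and at most $m_i$ vertices of any one group of slot $i$. By (4) for $i=0$, these cannot fill $m_0$ cores. So saturation requires a running filler.

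Let slot $i$ be active. Item 1 follows from the predecessors of its fillers.

Fillers of other slots of type $A(i)$ are not running, because they precede or succeed those of slot $i$. By (4), pauses and groups of later slots occupy fewer than $m_i/2$ cores. The groups of slot $i$ therefore occupy more than $(\Lambda+1)m_i-m_i/2$ cores. Each occupies at most $m_i$, which gives item 2.

By items 1 and 2, an active slot is the first slot with an unfinished group. This gives item 3. ∎

**Lemma 4.3.** *If slot $i$ is active at times $t$ and $t'\ge t+1/N$, then some timer of slot $i$ has finished by $t'$.*

*Proof.* By Lemma 4.2(1), all $\mu(i)$ timers of slot $i$ are eligible at $t$, so they have started by $t$.

At each of $t$ and $t'$, more than half of some layer of the stream is running. The two layers differ, since otherwise one vertex of WCET $1/N$ would be running at both times. So a link executes at some time in $(t,t']$. This is impossible if the timers hold all $\mu(i)$ cores of $B(i)$ until after $t'$. ∎

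The next lemma shows that some lane always advances by about one round per time unit.

**Lemma 4.4.** *Let $\theta=1+1/n$. For $0\le q\le n$:*

- *(a) no slot of rounds $1,\dots,q$ is active at any time $t\ge q\theta$;*
- *(b) some lane with no timer after round $q$ has finished its first $q$ rounds by time $q\theta$.*

*Proof.* For $q=0$, take the main lane. Assume both statements for $q-1$, and let $\lambda$ be the lane given by (b). Consider the $j+1$ times

$$t_k=(q-1)\theta+k/N\qquad(0\le k\le j).$$

Each satisfies $t_k+1\le q\theta$, and at none of them is a slot of an earlier round active.

We claim that, by one of these times, some lane with no timer after round $q$ has started its $q$-th pause. There are three cases.

- *At some $t_k$, no slot is active.* Then no $A$-type is saturated. Lane $\lambda$ has no timer in round $q$, so by $t_k$ it has passed all its gates of that round and started its pause.
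- *At some $t_k$, a slot of a later round is active.* Then the main lane has finished its $q$-th pause, by Lemma 4.2(1).
- *At every $t_k$, a slot of round $q$ is active.* Then one slot $i$ is active at two times $t_l<t_k$. By Lemma 4.3, a lane owned by $i$ has finished its timer by $t_k$. Its remaining gates in round $q$ and its pause have $A$-types other than $A(i)$. By Lemma 4.2, these types are not saturated at $t_k$. So the lane has started its pause by $t_k$.

This proves the claim. The pause finishes by $t_k+1\le q\theta$, which gives (b).

For (a), take any slot $i'$ of round $q$. The block that the claimed lane releases at slot $i'$ is eligible at $t_k$. If $A(i')$ is not saturated at $t_k$, the whole block has started. Otherwise the active slot is $i'$ or a later slot, and by Lemma 4.2 more than half of the block has started.

In both cases more than half of the block has finished by $t_k+1$. By Lemma 4.2(2), slot $i'$ is never active from then on. ∎

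**Lemma 4.5.** $R(G,M)\le n+3L+2$.

*Proof.* Since $q\theta\le q+1$, any slot active at a time $t\ge q+1$ belongs to a round after $q$. While it is active, all lane vertices and groups of rounds $1,\dots,q$ have finished, as have all earlier fillers of its type. Therefore:

> (∗) From time $q+1$ on, no vertex of an $A$-type in rounds $1,\dots,q$ waits.

*Step 1: reaching the timers and streams.* By (∗) and induction on $q$, a lane with no timer in rounds $1,\dots,q$ starts its $q$-th pause by time $q+1$. In particular, all streams of round $q$ are released by time $q+1$. By the same argument, every timer of round $q$ has its predecessor in the lane finished by then.

*Step 2: finishing the timers and streams.* Fix a position $r$. For $1\le h\le L$, let *batch $h$* consist of the timers and streams of position $r$ in rounds $(h-1)L+1,\dots,hL$. We show by induction that it finishes by time $(h+1)(L+1)$.

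Let $t=h(L+1)$. Earlier batches have finished by $t$. Since $t\ge hL+1$, Step 1 and (∗) apply to the whole batch. Timers of later batches descend from every vertex of this batch, so they cannot run before it finishes. We split the time from $t$ until the batch finishes into two parts.

- *Some timer of type $B_r$ is running.* The timers of one slot have either all started by $t$, or they all become eligible and start together. Each slot thus contributes at most one time unit, for a total of at most $L$.
- *No timer of type $B_r$ is running.* Some stream of the batch is then unfinished, since otherwise the earliest unfinished timer would be running. So the last stream to finish is unfinished at every such instant. At such an instant, neither its links nor its layer vertices wait. Its first unfinished layer has therefore started completely, and finishes within $1/N$. Summing over its $N$ layers, this part has length at most $1$.

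The batch thus finishes by $t+L+1$, as required. If round $q$ belongs to batch $h$, then

$$(h+1)(L+1)=(h-1)L+2L+h+1\le q+3L.$$

So all timers and streams of round $q$ finish by time $q+3L$.

*Step 3: the remaining vertices.* By Step 2, (∗) and induction on $q$, every lane starts its $q$-th pause by $q+3L$. The blocks and pauses of round $q$ therefore finish by $q+3L+1$. A further induction shows that the fillers of round $q$ are eligible by $q+3L+1$ and finish by $q+3L+2$. As $q\le n$, the lemma follows. ∎

### 4.4 The Anomaly Ratio

**Theorem 4.1.** *Let $j\ge1$, $K\ge\max\{3,2j\}$ and $\delta>0$. Prescribe any positive core counts for $j$ of the $K$ types. There are core counts for the other types, and a task $G$, such that adding one core to each of the $j$ types multiplies the WCRT by more than $j+1-\delta$.*

*Proof.* Use the prescribed counts as $\mu_1,\dots,\mu_j$, and leave any surplus types unused. By Lemmas 4.1 and 4.5,

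$$\frac{R(G,M')}{R(G,M)}\ge\frac{(j+1)L^2}{L^2+3L+2},$$

which tends to $j+1$ as $L$ grows. ∎

Applying this with $\min\{j,\lfloor K/2\rfloor\}$ in place of $j$, and using Theorem 3.1, we obtain:

**Corollary 4.1.** *For $K\ge3$ and $1\le j\le K$,*

$$1+\min\{j,\lfloor K/2\rfloor\}\ \le\ \rho(K,j)\ \le\ 1+\min\{j,K/2\}.$$

*Both inequalities are equalities if $K$ is even or $2j\le K$.*

Call a function $\mathcal B(G,M)$ *safe* if $\mathcal B\ge R$, and *self-sustainable* if it is non-increasing in every $M_s$.

**Corollary 4.2.** *For $K\ge3$, every safe self-sustainable $\mathcal B$ satisfies*

$$\sup_{G,M}\frac{\mathcal B(G,M)}{R(G,M)}\ge1+\lfloor K/2\rfloor.$$

*Some safe self-sustainable $\mathcal B$ satisfies $\mathcal B\le(1+K/2)R$.*

*Proof.* For $M\le M'$ we have $\mathcal B(G,M)\ge\mathcal B(G,M')\ge R(G,M')$, so Corollary 4.1 gives the first claim. For the second, take $\mathcal B(G,M)=\sup_{M'\ge M}R(G,M')$ and apply Theorem 3.1. ∎

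## 5 Strictly Positive Execution Times

The proof of Lemma 3.1 uses zero execution times, and they cannot be replaced by very short ones. In this section all WCETs are positive. We write $R^+(G,M)$ for the supremum of the response time over execution sequences with $f(v)>st(v)$ for every $v$. Both inequalities in (1) remain valid for $R^+$.

**Theorem 5.1.** *For all $M\le M'$ we have $R^+(G,M')\le(K+1)R^+(G,M)$. For every $K\ge2$ and $\delta>0$, there are a task and a platform on which adding a single core multiplies $R^+$ by more than $K-\delta$.*

*Proof.* The first claim follows from (1).

For the second, let $m\ge2$ and $\eta=1/(Km)$. Platform $M$ has one core of type $1$ and $m$ cores of each other type. Platform $M'$ has a second core of type $1$. For each $s=2,\dots,K$, the task has a *stage* consisting of:

- vertices $a_s$ and $b_s$ of type $1$, with WCETs $3\eta$ and $\eta$;
- vertices $p_s$ and $z_s$ of type $s$, with WCET $\eta$, except that $c(z_K)=1$;
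- a set $W_s$ of $m^2$ vertices of type $s$, each with WCET $1/m$.

The edges are $p_s\to b_s$, $a_s\to z_s$, and $b_s\to w$ for all $w\in W_s$. For $s>2$, both $b_{s-1}$ and $z_{s-1}$ precede both $a_s$ and $p_s$. Stage $s$ *begins* when $a_s$ and $p_s$ become eligible.

On $M'$, let every vertex execute for its WCET, and give the vertices $z_s$ the lowest priority. If stage $s$ begins at $t$, then $W_s$ saturates type $s$ during $[t+2\eta,t+2\eta+1)$. Vertex $z_s$ becomes eligible at $t+3\eta$ and waits until this interval ends. Each of the $K-1$ stages thus adds at least one time unit before $z_K$ starts. Hence $R^+(G,M')\ge K$.

On $M$, consider any execution sequence with positive execution times, and let stage $s$ begin at $t$. Then $a_s$ and $p_s$ are the only unfinished eligible vertices of their types, so both start at $t$. Vertex $b_s$ starts when both have finished, and so

$$f(a_s)<f(b_s)\le t+4\eta.$$

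At time $f(a_s)$, no vertex of $W_s$ is eligible, so $z_s$ starts immediately. The next stage, if there is one, begins by $t+4\eta$.

By time $4K\eta=4/m$, therefore, every $W_s$ is eligible, $z_K$ has started, and all other vertices have finished. At most $m+1$ units of work remain for each type. Every vertex of $W_s$ thus starts within a further $(m+1)/m$ time units. Hence $R^+(G,M)\le1+6/m$, and the ratio is at least $K/(1+6/m)$. ∎

## 6 Related Work

The closest work is that of Han et al. [1], which supplies our task model and the remark that we examine. It builds on Jaffe's analysis of typed task systems [2]. He et al. [6] later gave a further linear-time bound for typed tasks. Self-sustainability was introduced by Baker and Baruah [3] and has since been studied for multi-path bounds on identical cores [7]. It is a property of an analysis method, whereas our results concern the exact WCRT.

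Graham [4], [5] showed that adding processors can lengthen a particular list schedule, and gave a tight bound on the increase. By Corollary 3.1, on identical cores this effect disappears once both platforms are evaluated at their worst case. The distinction between comparing single schedules and comparing worst cases also underlies the strong and weak sustainability of Cerqueira et al. [8]. They prove weak sustainability for self-suspending tasks by transforming one schedule into another, and Lemma 3.1 is an argument of the same general kind.

Exact WCRTs have been computed with SMT solvers for untyped [9] and typed [10] DAG tasks. Our results show that an analysis that is exact for non-preemptive typed tasks cannot be self-sustainable, and (3) bounds the margin needed to reuse its result on a larger platform. Zhu et al. [11] take a different approach to anomalies on heterogeneous systems: they remove those caused by shorter executions by constraining allocation and execution order.

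## 7 Conclusion

Extra cores can increase the exact WCRT of a non-preemptive typed DAG task as soon as there are two types. With execution times from zero to the WCET, the anomaly ratio is $1+\min\{j,K/2\}$ whenever $K\ge3$ and this number is an integer. Any self-sustainable analysis must accept a corresponding amount of pessimism.

Three gaps remain. For two types, the ratio lies between $6/5$ and $2$. For odd $K\ge3$ and $j>K/2$, our bounds differ by $1/2$. With strictly positive execution times and $K\ge2$, the ratio lies between $K$ and $K+1$. The construction of Section 4 also uses a number of cores that is exponential in the number of rounds, so the size of the anomaly on small platforms is open.
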